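# Noise Strata, Neyman Allocation, and the Oracle Complexity of Fisher-Dual Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ freshly sampled gradients with noise covariance $G$, how small can one make $\|\nabla L(\theta)\|_{G^{-1}}^2$? The information bound is $d/N$, while the guarantee for stochastic gradient descent (SGD) grows linearly in the condition number $\kappa_G$ of the noise. We show that neither is the minimax rate, even for well-conditioned strongly convex losses.

Sort the eigenvalues of $G$ into $K$ strata of sizes $d_1,\dots,d_K$, and set $D=(\sum_k\sqrt{d_k})^2$. For losses with a Lipschitz Hessian, the strata are doubly exponential, and the minimax error over all adaptive algorithms is $\Theta(D/N)$ for every $G$. Without that assumption, the strata are dyadic, and the same formula holds up to a factor $\log 2K$. The worst case over noise geometries is exactly $\Theta(d^2/N)$, so the information bound can be wrong by a factor of the dimension.

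The optimal method freezes the strata one at a time and divides its budget by Neyman allocation. The lower bound uses only additive Gaussian noise. On the same instances, common random numbers attain $d/N$.

## 1 Introduction

In simulation optimization and online M-estimation, gradient noise is rarely isotropic. One replication may determine some partial derivatives almost exactly and say very little about others. It is then natural to measure each component of the gradient in units of its own noise, through

$$\|\nabla L(\theta)\|_{G^{-1}}^2=\nabla L(\theta)^\top G^{-1}\nabla L(\theta).$$

For a quadratic loss with Hessian $H$, this is the squared estimation error in the Godambe metric $HG^{-1}H$.

Zantedeschi and Muthuraman (2026) call this criterion *Fisher-dual stationarity*. Their complexity bound for SGD (Theorem 7.3 there) depends on the noise through $\kappa_Gd_{\rm eff}=\operatorname{Tr}G/\lambda_{\min}(G)$. Their van Trees bound (Proposition 6.8) has order $d/N$. They point out that the two do not match in geometry, and they leave adaptive oracles and general losses open (Remarks 6.10 and 6.11). This paper determines the dependence on the noise geometry.

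### 1.1 Motivation: Noisy and Quiet Directions Compete for Samples

Take one noisy coordinate and one quiet coordinate. The quiet partial derivative must be brought to zero within a tolerance much finer than our uncertainty about the noisy coordinate. If the loss is nonlinear, each revision of the noisy coordinate changes the quiet derivative unpredictably. Samples drawn before the last revision are therefore useless for the quiet coordinate. Samples drawn after it come too late for the noisy one.

So the budget must be split, although every sample reports on every coordinate. If stratum $k$ has $d_k$ coordinates and receives $n_k$ samples, one expects the error

$$\min_{n_1+\dots+n_K=N}\ \sum_k\frac{d_k}{n_k}=\frac1N\Big(\sum_k\sqrt{d_k}\Big)^2 .$$

This is the allocation problem of stratified sampling (Neyman, 1934). The main work of the paper is to prove that branching, backtracking and guessing cannot avoid it.

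### 1.2 Contributions and scope

> **Main results (informal).**
>
> - **Theorem 4.2.** A stratified method attains error $O(D/N)$, where $d\le D\le d^2$.
> - **Theorem 5.1.** When the strata are separated, no adaptive algorithm does better.
> - **Theorem 6.1.** For every $G$, the minimax error is $\Theta(D/N)$ under a Lipschitz Hessian. Without one, it is $D/N$ up to a factor $\log 2K$.
> - **Corollary 6.2.** The worst-case error is $\Theta(d^2/N)$. At a given $\kappa_G$, the loss relative to $d/N$ grows like $\log\log\kappa_G$ in the first class and essentially like $\log\kappa_G$ in the second.
> - **Propositions 6.3 and 6.4.** Plain SGD has error $\Omega(\kappa_G/N)$. Common random numbers give $O(d/N)$.

No compatibility between curvature and noise is assumed. The Hessian condition number is treated as a constant.

### 1.3 Organization

Section 2 reviews related work, and Section 3 defines the model. Sections 4 and 5 prove the upper and lower bounds. Section 6 combines them, and Section 7 discusses the results.

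## 2 Literature Review and Positioning

**Asymptotic efficiency.** For a fixed smooth loss, averaged SGD attains the sandwich covariance (Polyak and Juditsky, 1992), which is locally asymptotically minimax (Duchi and Ruan, 2021). In our criterion this is $d/N$. We show that no algorithm attains this limit uniformly in $G$.

**Finite budgets.** Frostig et al. (2015) and Jiang and Pananjady (2026) approach the sandwich benchmark by variance reduction, which evaluates one sample at several points. For quadratics, Suvorikova et al. (2026) control the covariance of an averaged momentum method in all directions, with a bound that carries the factor $\kappa_G$. Shen and Li (2026) characterize optimal averaging and batching with the SGD update held fixed. Our lower bound leaves the update rule free.

**Making gradients small.** The closest results are those of Allen-Zhu (2018) and Foster et al. (2019). After whitening, our criterion is a Euclidean gradient norm for a loss with condition number $O(\kappa_G)$. Their recursive regularization then reaches accuracy $\varepsilon$ with leading cost $O(d\,\varepsilon^{-2}\log^3\kappa_G)$. This is the best earlier bound we know.

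Foster et al. also separate oracle complexity from sample complexity by a logarithmic factor. Their lower bound needs an ill-conditioned Hessian and gives nothing beyond the information bound here.

**Ideas used.** The functional $(\sum_k\sqrt{d_k})^2$ appears in Pan, Ye and Zhang (2022). There it is computed from the Hessian spectrum and bounds the error of one step-size schedule on quadratics. Forcing an algorithm to solve subproblems in order is a classical device (Nemirovski, 1994; Arjevani et al., 2023). Our construction must also remain hard after the algorithm abandons some subproblems, which is why it uses random fields.

| Question | Earlier result | This paper |
|---|---|---|
| Upper bound on $N\varepsilon^2$ | $\kappa_Gd_{\rm eff}$, or $d\log^3\kappa_G$ | $D\lesssim d\min\{d,\log 2\kappa_G\}$ |
| Lower bound on $N\varepsilon^2$ | $d$ | $D$, or $D/\log 2K$ |
| Worst case over $G$ | At least $d$ | $\Theta(d^2)$ |

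## 3 Problem Setup and Preliminaries

### 3.1 Objective, oracle, and cost accounting

Write $|\cdot|$ for the Euclidean norm. Fix $\kappa\ge2$, $R>0$ and $\rho\in(0,\infty]$. Let $\mathcal L_\rho$ be the class of $C^2$ functions $L:\mathbb R^d\to\mathbb R$, with minimizer $\theta^\star$, such that

$$I\preceq\nabla^2L\preceq\kappa I,\qquad \|\nabla^2L(\theta)-\nabla^2L(\theta')\|_{\rm op}\le\rho|\theta-\theta'|,\qquad|\theta^\star|\le R. \tag{3.1}$$

The middle condition is void when $\rho=\infty$. Constants $c,C>0$ depend only on $\kappa$ and may change from line to line.

An oracle call at $\theta$ returns $\nabla L(\theta)+\xi$, where

$$\mathbb E[\xi\mid\text{past}]=0,\qquad \mathbb E[\xi\xi^\top\mid\text{past}]\preceq G,\qquad G\succ0.$$

An algorithm knows $G,\kappa,R,\rho$. It makes $N$ calls at adaptively chosen, possibly random points, and returns $\hat\theta$. A mini-batch of size $b$ counts as $b$ calls, so every adaptive batching, averaging and preconditioning rule is included.

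**Definition 3.1 (Minimax error).** $\mathcal E_N(G,\rho)$ is the infimum of the $\varepsilon^2$ for which some algorithm has $\Pr(\|\nabla L(\hat\theta)\|_{G^{-1}}\le\varepsilon)\ge2/3$ for every $L\in\mathcal L_\rho$ and every such oracle.

The class is rotation invariant. We therefore take $G=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$, and put

$$\kappa_G=\lambda_1/\lambda_d,\qquad s_i=\sqrt{\lambda_i/N}.$$

**Remark 3.2 (Fisher and Godambe geometry).** The criterion is invariant under linear changes of variables. If $H_0\preceq\nabla^2L\preceq\kappa H_0$ for a known $H_0$, our results apply to the spectrum of $H_0^{-1}G$, with $R$ and $\rho$ measured in the $H_0$-norm. For a correctly specified likelihood, with $G$ the Fisher information, this spectrum lies in $[1,\kappa]$. Its spread measures the failure of the information equality.

### 3.2 Budget conditions

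Let $\Lambda=\log\big(2N(R^2+d^2\lambda_1)/\lambda_d\big)$, and let $C_*$ be a sufficiently large constant depending on $\kappa$.

**Assumption 3.3 (Budget).**

- (a) $N\ge C_*d(d+\Lambda)$.
- (b) $N\ge C_*d^8\operatorname{Tr}G/R^2$.
- (c) If $\rho<\infty$, then $N\ge(C_*d)^{20}\rho^2\lambda_1$.

These conditions depend on $\lambda_d$ only through a logarithm. We have not optimized the powers of $d$.

### 3.3 Noise strata

**Definition 3.4 (Strata and Neyman dimension).** Group the coordinates by the value of

$$\lfloor\log_2(\lambda_1/\lambda_i)\rfloor\quad\text{if }\rho=\infty,\qquad\qquad \lfloor\log_{3/2}h_i\rfloor\quad\text{if }\rho<\infty,$$

where $h_i=\log\frac1{\rho s_i}$. Let $I_1,\dots,I_K$ be the nonempty groups, from noisiest to quietest, and let $d_k=|I_k|$. The *Neyman dimension* is

$$D=\Big(\sum_{k=1}^K\sqrt{d_k}\Big)^2 .$$

Always $d\le D\le dK\le d^2$. When $\rho<\infty$, the strata depend on $N$, and Assumption 3.3(c) gives $h_i\ge10\log(C_*d)$. In both cases the interval defining a stratum spans a factor of at least 2 in $\lambda$. Hence

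$$\lambda_j\le2^{-(l-k-1)}\lambda_i\qquad(i\in I_k,\ j\in I_l,\ l>k). \tag{3.2}$$

## 4 Upper Bound: Stratified Descent

### 4.1 The sampling design

Let $V_k=I_k\cup\dots\cup I_K$, and let $P_k$ be the projection onto these coordinates. Define

$$\underline\lambda_k=\min_{i\in I_k}\lambda_i,\qquad v_k=\sum_{i\in V_k}\lambda_i,\qquad u_k=\sum_{i\in V_k}\min\{1,\lambda_i/\underline\lambda_k\}.$$

By (3.2), $u_k\le d_k+\sum_{l>k}2^{-(l-k-1)}d_l$. Therefore $U:=\sum_k\sqrt{u_k}\le5\sqrt D$. The allocation is

$$m_k=\Big\lceil\frac{N\sqrt{u_k}}{8U}\Big\rceil,\qquad m_0=\lceil C\Lambda\rceil .$$

Start from $\theta_0=0$. Stage $k=1,\dots,K$ changes only the coordinates in $V_k$ and applies $P_k$ to every oracle answer.

1. **Descent.** From $\theta_{k-1}$, take $m_0$ SGD steps of size $1/\kappa$. Then take $m_k$ steps of sizes $1/(t+\kappa)$, $t=0,\dots,m_k-1$. Call the result $\tilde\theta_k$. If $\rho=\infty$, set $\theta_k=\tilde\theta_k$.
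2. **Correction (only if $\rho<\infty$).** Let $a_k^2=Adv_k/m_k$ with $A=6(64+12\kappa^2)$.
   - Let $\hat g$ be the mean of $m_k$ calls at $\tilde\theta_k$.
   - For $j\in V_k$, let $\bar g_j$ be the mean of $\lfloor m_k/d\rfloor$ calls at $\tilde\theta_k+da_ke_j$. Let $\hat H$ have columns $(\bar g_j-\hat g)/(da_k)$.
   - If $\Delta=-\hat H^{-1}\hat g$ exists and $|\Delta|\le a_k$, set $\theta_k=\tilde\theta_k+\Delta$. Otherwise set $\theta_k=\tilde\theta_k$.

The output is $\theta_K$. By Assumption 3.3(a), $m_k\ge N/(40d)\ge d$, and the total cost is at most $Km_0+3\sum_{k\ge1}m_k\le N$.

### 4.2 Analysis

**Lemma 4.1 (One stage).** *Under Assumption 3.3(a) and (c), there are events $\Omega_k$ with $\Pr(\Omega_k^c)\le1/(6d)$ such that*

$$\mathbb E\Big[\mathbf 1_{\Omega_k}\sum_{i\in V_k}\frac{(\partial_iL(\theta_k))^2}{\max\{\lambda_i,\underline\lambda_k\}}\Big]\le C\frac{u_k}{m_k}. \tag{4.1}$$

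*Proof.* **Step 1 (descent).** Let $\theta_k^\circ$ minimize $L$ on the affine slice used in stage $k$. We claim that $\mathbb E|\theta_{k-1}-\theta_k^\circ|^2\le C(R^2+d^2\lambda_1)$. This is clear for $k=1$. If it holds for $k$, then Lemma A.1 and the choice of $m_0$ give

$$\mathbb E|\tilde\theta_k-\theta_k^\circ|^2\le2v_k/m_k. \tag{4.2}$$

The correction moves by at most $a_k$, so $\mathbb E|\theta_k-\theta_k^\circ|^2\le(4+2A)d^2\lambda_1$. Moreover

$$|\theta_k-\theta_{k+1}^\circ|\le|P_{k+1}\nabla L(\theta_k)|\le\kappa|\theta_k-\theta_k^\circ|.$$

This proves the claim for $k+1$, with a constant independent of $k$.

If $\rho=\infty$, then $v_k\le2\underline\lambda_ku_k$. So (4.2) gives (4.1), with $\Omega_k$ the sure event.

**Step 2 (the correction is accepted).** Let $\rho<\infty$, and let $\Omega_k$ be the event that the correction is taken. Put $s=\max_{i\in I_k}s_i$, so that $a_k^2\le40Ad^3s^2$.

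Write $\hat H=H+E_1+E_2$. Here $H$ is the restricted Hessian at $\tilde\theta_k$, $E_1$ is the finite-difference bias, and $E_2$ is the noise. Assumption 3.3(c) gives

$$\|E_1\|_{\rm op}\le\tfrac12\rho d^{3/2}a_k\le\tfrac14.$$

Since $\lfloor m_k/d\rfloor\ge m_k/(2d)$, row $i$ of $E_2$ has mean squared norm at most $4\lambda_i/(m_ka_k^2)$. Also $\mathbb E|\hat g|^2\le3\kappa^2v_k/m_k$. Markov's inequality yields

$$\Pr(\|E_2\|_{\rm op}>\tfrac14)+\Pr(|\hat g|>\tfrac12a_k)\le\frac{64+12\kappa^2}{Ad}=\frac1{6d}.$$

Outside these two events, $\|\hat H^{-1}\|_{\rm op}\le2$ and the correction is taken.

**Step 3 (its error).** On $\Omega_k$, Taylor expansion gives

$$P_k\nabla L(\theta_k)=\big(P_k\nabla L(\tilde\theta_k)-\hat g\big)-E_2\Delta+\zeta,\qquad|\zeta|\le\rho d^{3/2}a_k^2.$$

The $i$th coordinates of the first two terms have second moments at most $\lambda_i/m_k$ and $4\lambda_i/m_k$ on $\Omega_k$. For the remainder,

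$$|\zeta|\le C\rho d^{9/2}s^2\le s(\rho s)^{1/2}\le\sqrt{\underline\lambda_k/N}.$$

The second inequality uses Assumption 3.3(c). The third holds because $h_i$ varies by a factor of at most $3/2$ within a stratum. Summing over $i$ proves (4.1). ∎

**Theorem 4.2 (Upper bound).** *Under Assumption 3.3(a) and (c), $\mathcal E_N(G,\rho)\le CD/N$.*

*Proof.* Let $\Omega=\bigcap_k\Omega_k$, so that $\Pr(\Omega)\ge5/6$. Write $[X]=(\mathbb E\,\mathbf 1_\Omega|X|^2)^{1/2}$ and $y_k=\sqrt{u_k/m_k}$. For $l\ge2$, strong convexity on the slice of stage $l$ and (4.1) give

$$[\theta_l-\theta_{l-1}]\le[P_l\nabla L(\theta_{l-1})]+[P_l\nabla L(\theta_l)]\le C\underline\lambda_{l-1}^{1/2}(y_{l-1}+y_l).$$

Let $g_k$ be the $I_k$ block of $G^{-1/2}\nabla L(\theta_K)$. Compare it with its value at $\theta_k$, and use (3.2):

$$[g_k]\le Cy_k+\kappa\underline\lambda_k^{-1/2}\sum_{l>k}[\theta_l-\theta_{l-1}]\le C\sum_{l\ge k}2^{-(l-k)/2}y_l.$$

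By Young's convolution inequality,

$$\sum_k[g_k]^2\le C\sum_ky_k^2\le CU^2/N\le CD/N.$$

Markov's inequality at level $1/6$ completes the proof. ∎

**Remark 4.3.** When $\rho=\infty$, the bound holds in expectation and needs only $N\ge CK\Lambda$.

## 5 Lower Bound: Strata Cannot Share Samples

In this section the dimension is $p$. The coordinates are partitioned into arbitrary nonempty blocks $J_1,\dots,J_K$ of sizes $p_k$. Let $s_k^+$ and $s_k^-$ be the largest and smallest $s_i$ in $J_k$, and put $S=\sum_k\sqrt{p_k}$.

**Theorem 5.1 (Separated blocks).** *There are absolute constants $C_0,c_0>0$ with the following property. Let $N\ge1$ and $B=C_0p^2$, and suppose that*

$$s_k^+\le B^{-9}\min\{s_{k-1}^-,\ \rho(s_{k-1}^-)^2\}\qquad(2\le k\le K). \tag{5.1}$$

*Then there is a distribution over losses that satisfy (3.1) with $\kappa=2$ and $R^2=B^4\operatorname{Tr}G/N$, such that, under i.i.d. $\mathcal N(0,G)$ noise, every algorithm has*

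$$\Pr\Big(\|\nabla L(\hat\theta)\|_{G^{-1}}^2\ge c_0\frac{S^2}N\Big)\ge0.9 .$$

In the construction, the correct value of each block is a rapidly varying random function of all the noisier blocks. We compare the output with a few randomly marked queries. For most blocks, some marked query already agreed with the output before the algorithm had enough local samples to know the correct value. Success in those blocks therefore requires many lucky guesses.

*Proof.* Throughout, $C_0$ is large enough for the stated numerical inequalities. Set

$$n_k=N\sqrt{p_k}/S,\qquad \sigma_i=\sqrt{\lambda_i/n_k}\quad(i\in J_k),\qquad \eta=e^{-32}/100.$$

Then $\sum_kn_k=N$ and $s_i\le\sigma_i\le\sqrt p\,s_i$.

**Step 1 (the instances).** For $1\le k\le K+1$, let $z_k(\theta)$ be the vector with entries

$$B^{3(k-l)}\theta_j/s_j\qquad(j\in J_l,\ l<k).$$

Thus $z_1$ is empty, and $z_k$ is $B^{-3}$ times a subvector of $z_{k+1}$. For $2\le k\le K$, put $r_k=B^{-3}s_{k-1}^-$. By (5.1), each entry of $z_k$ has slope at most $1/r_k$.

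Fix a smooth function $w$, supported in $[-1,1]$, with $\sum_{c\in\mathbb Z}w(x-c)^2=1$ for all $x$. For $i\in J_k$, define a random field on the range of $z_k$ by

$$Y_i(z)=\sum_{\|c\|_\infty\le B^{3K}}\gamma_{i,c}\prod_jw(z_j-c_j).$$

The sum runs over integer vectors $c$, and the $\gamma_{i,c}$ are independent standard normals. For $k=1$, $Y_i$ is a single standard normal. The loss is

$$L(\theta)=\tfrac34|\theta|^2-\sum_iT_i(\theta),\qquad T_i(\theta)=\sigma_i\,r_k\sin(\theta_i/r_k)\,Y_i(z_k(\theta))\quad(i\in J_k).$$

For $k=1$ we take $r_1=\infty$ and read $r_1\sin(\theta_i/r_1)$ as $\theta_i$. Define also

$$X_i(\theta)=\tfrac32\theta_i-\sigma_i\cos(\theta_i/r_k)\,Y_i(z_k(\theta)).$$

Let $\mathcal G$ be the event that every $Y_i$ and all its partial derivatives of order at most 3 are bounded by $B$. By Lemma A.2, $\Pr(\mathcal G)\ge0.99$. We work under the unconditioned Gaussian law until the end of the proof.

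**Step 2 (properties on $\mathcal G$).** For $k\ge2$ and $m=1,2,3$, each partial derivative of $T_i$ of order $m$ is bounded by $\sigma_iBr_k^{1-m}$. The terms with $k=1$ are linear. So for $m=2,3$, the $m$th derivative of $\sum_iT_i$ has operator norm at most

$$p^3B\max_{k\ge2}s_k^+r_k^{1-m}.$$

By (5.1), $s_k^+/r_k\le B^{-6}$ and $s_k^+/r_k^2\le B^{-3}\rho$. Hence $I\preceq\nabla^2L\preceq2I$, and the Hessian is $\rho$-Lipschitz.

For $i\in J_k$, the difference $\partial_iL-X_i$ comes only from later blocks. It vanishes if $k=K$, and otherwise

$$|\partial_iL(\theta)-X_i(\theta)|\le p^{3/2}Bs_{k+1}^+\le\sigma_i/B. \tag{5.2}$$

Suppose that $\|z_{k+1}(\theta)-z_{k+1}(\theta')\|_\infty\le3$. Then $|\theta_i-\theta_i'|\le3B^{-3}s_i$ and $\|z_k(\theta)-z_k(\theta')\|_\infty\le3B^{-3}$. Consequently

$$|X_i(\theta)-X_i(\theta')|\le\sigma_i\big(\tfrac92B^{-3}+3B^{-8}+3pB^{-2}\big)\le\sigma_i/B. \tag{5.3}$$

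Finally, let $\mathcal Q$ be the box $\{\theta:|\theta_j|\le B^2s_j\text{ for all }j\}$. If $|\theta_j|>B^2s_j$, then (5.2) gives $|\partial_jL(\theta)|\ge B^2s_j$. Thus

$$\|\nabla L(\theta)\|_{G^{-1}}^2\ge B^4/N\ge S^2/N\qquad(\theta\notin\mathcal Q). \tag{5.4}$$

In particular $\theta^\star\in\mathcal Q$, which gives the stated radius.

**Step 3 (one guess rarely succeeds).** Let $\theta^1,\dots,\theta^N$ be the queries, and put $\theta^{N+1}=\hat\theta$. Define the local sample count

$$M_k(t)=\#\{t'<t:\ \|z_k(\theta^{t'})-z_k(\theta^t)\|_\infty<2\}.$$

In particular $M_1(t)=t-1$. For $i\in J_k$, let $E_i(t)$ be the event that

$$M_k(t)\le200n_k,\qquad\|z_k(\theta^t)\|_\infty\le B^{3K}-1,\qquad|\theta_i^t|\le r_k,\qquad|X_i(\theta^t)|\le2\eta\sigma_i.$$

Let $\mathcal H_{i,t}$ be generated by the algorithm's random seed, the first $t-1$ answers, and all coefficients other than $\gamma_i=(\gamma_{i,c})_c$. We claim that

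$$\Pr(E_i(t)\mid\mathcal H_{i,t})\le100\eta. \tag{5.5}$$

The first three conditions in $E_i(t)$ are $\mathcal H_{i,t}$-measurable, so assume that they hold. Write $\nabla T_i(\theta^{t'})=W_{t'}\gamma_i$, where the matrix $W_{t'}$ depends only on $\theta^{t'}$. Each query is a function of the seed and the earlier answers. Bayes' formula therefore shows that, given $\mathcal H_{i,t}$, the vector $\gamma_i$ is Gaussian with precision matrix

$$\Pi=I+\sum_{t'<t}W_{t'}^\top G^{-1}W_{t'}.$$

Put $z=z_k(\theta^t)$ and $v_c=\prod_jw(z_j-c_j)$. Then $|v|=1$ and $Y_i(z)=\langle v,\gamma_i\rangle$. The field with coefficient vector $v$ is

$$z'\longmapsto\prod_j\sum_{c\in\mathbb Z}w(z_j-c)\,w(z_j'-c).$$

It is bounded by 1, and its first partial derivatives are bounded by an absolute constant $C_w$. It vanishes with its gradient when $\|z-z'\|_\infty\ge2$. So $W_{t'}v=0$ unless $t'$ is counted in $M_k(t)$, and in that case

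$$\|W_{t'}v\|_{G^{-1}}^2\le\frac{\sigma_i^2}{\lambda_i}+C_w^2\sum_{l<k}\sum_{j\in J_l}\frac{\sigma_i^2}{\lambda_j}\le\frac{1+C_w^2pB^{-18}}{n_k}\le\frac2{n_k}.$$

Hence the conditional variance of $Y_i(z)$ is

$$v^\top\Pi^{-1}v\ge\frac1{v^\top\Pi v}\ge\frac1{401}.$$

Since $\cos(\theta_i^t/r_k)\ge1/2$, the variable $X_i(\theta^t)/\sigma_i$ is conditionally Gaussian with standard deviation at least $1/41$. Bounding its density proves (5.5), whatever its mean.

**Step 4 (many guesses rarely succeed).** Fix deterministic times $t_1\le\dots\le t_K$, and put

$$Z(t_1,\dots,t_K)=\sum_k\frac1{\sqrt{p_k}}\sum_{i\in J_k}\mathbf 1_{E_i(t_k)}.$$

Order the coordinates by block. For $i\in J_k$, the indicators of all preceding coordinates are $\mathcal H_{i,t_k}$-measurable, because their times are no later and their fields differ from $Y_i$.

Apply (5.5) from the last coordinate to the first, and use $e^{32x}-1\le xe^{32}$ for $x\in[0,1]$. This gives

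$$\mathbb Ee^{32Z}\le\prod_k\Big(1+\frac{100\eta e^{32}}{\sqrt{p_k}}\Big)^{p_k}\le e^S,\qquad\text{so}\qquad\Pr(Z\ge S/4)\le e^{-7S}.$$

A union bound over all sequences of times would lose a power of $N$. We therefore thin the times first. Mark each $t\le N$ with probability $\pi=\min\{1,K/N\}$, independently of everything else, and always mark $N+1$.

If $Q$ times are marked, there are at most $2^{Q+K-1}$ nondecreasing sequences of $K$ marked times. The expectation of this bound is $2^K(1+\pi)^N\le(2e)^K$. Since $K\le S$ and the marks are independent of $Z$,

$$\Pr\big(Z\ge S/4\text{ for some marked sequence}\big)\le(2e)^Se^{-7S}<0.01. \tag{5.6}$$

**Step 5 (most blocks are fixed early).** For $1\le k\le K+1$, let

$$A_k=\{t\le N+1:\ \|z_k(\theta^t)-z_k(\hat\theta)\|_\infty\le3\}.$$

These sets decrease in $k$, contain $N+1$, and do not depend on the marks. Let $\tau_k$ be the first marked time in $A_{k+1}$. Then $\tau_1\le\dots\le\tau_K$.

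Every time counted in $M_k(\tau_k)$ lies in $A_k$, since $2+3B^{-3}\le3$. Thus

$$M_k(\tau_k)\le|A_k\setminus A_{k+1}|+\#\{t\in A_{k+1}:t<\tau_k\}.$$

The first terms sum over $k$ to at most $N$. Each second term has expectation at most $(1-\pi)/\pi\le N/K$. So $\mathbb E\sum_kM_k(\tau_k)\le2N$, and with probability at least $0.98$ the sum is at most $100N$.

Call block $k$ *early* if $M_k(\tau_k)\le200n_k$. On the event just described, the blocks that are not early have $\sum n_k\le N/2$. Equivalently,

$$\sum_{k\text{ early}}\sqrt{p_k}\ge S/2. \tag{5.7}$$

**Step 6 (conclusion).** With probability at least $0.96$, the event $\mathcal G$ holds, (5.7) holds, and $Z(\tau_1,\dots,\tau_K)<S/4$. Work on this event. By (5.4), we may assume that $\hat\theta\in\mathcal Q$.

Let $k$ be early, let $i\in J_k$, and suppose that $|\partial_iL(\hat\theta)|\le\eta\sigma_i$. Then $E_i(\tau_k)$ occurs:

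- The count condition holds because $k$ is early.
- We have $\|z_k(\theta^{\tau_k})\|_\infty\le B^{3K-1}+1\le B^{3K}-1$, because $\hat\theta\in\mathcal Q$.
- By (5.2) and (5.3), $|X_i(\theta^{\tau_k})|\le(\eta+2/B)\sigma_i\le2\eta\sigma_i$.
- The last bound forces $|\theta_i^{\tau_k}|\le B\sigma_i\le r_k$.

Give each coordinate of $J_k$ the weight $1/\sqrt{p_k}$. By (5.7) and the bound on $Z$, the coordinates with $|\partial_iL(\hat\theta)|>\eta\sigma_i$ have total weight at least $S/4$. Each contributes at least $\eta^2/n_k=\eta^2S/(N\sqrt{p_k})$ to the criterion. Therefore

$$\|\nabla L(\hat\theta)\|_{G^{-1}}^2\ge\eta^2S^2/(4N).$$

The event used here is contained in $\mathcal G$. Conditioning the coefficients on $\mathcal G$ can only increase its probability, and it gives the required distribution. ∎

**Corollary 5.2 (Direct sums).** *Suppose that $\mathbb R^d$ contains $q$ disjoint groups of coordinates, each satisfying (5.1) with the same block sizes. Under Assumption 3.3(b),*

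$$\mathcal E_N(G,\rho)\ge c_0qS^2/(2N).$$

*Proof.* Put an independent instance from Theorem 5.1 on each group, and put $\frac34\theta_j^2$ on each unused coordinate. The Hessian is block diagonal, and $|\theta^\star|^2\le(C_0d^2)^4\operatorname{Tr}G/N\le R^2$. So the sum lies in $\mathcal L_\rho$.

An algorithm for one group can simulate the other groups. Hence each group has error at least $c_0S^2/N$ with probability at least $0.9$. By Markov's inequality, at least half of the groups do so with probability at least $0.8$. The same then holds for some fixed instance. ∎

## 6 Oracle Complexity

### 6.1 Every noise covariance

**Theorem 6.1 (Minimax Fisher-dual error).** *Let $G\succ0$, and suppose that Assumption 3.3 holds.*

*(a) If $\rho<\infty$, then*

$$c\,\frac DN\le\mathcal E_N(G,\rho)\le C\,\frac DN.$$

*(b) If $\rho=\infty$, then*

$$\frac cN\max\Big\{d,\frac D{\log2K}\Big\}\le\mathcal E_N(G,\infty)\le C\,\frac DN.$$

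*The logarithm can be omitted if eigenvalues in different strata have ratio at least $(2K)^C$.*

*Proof.* The upper bounds are Theorem 4.2.

(a) Keep the strata whose index $\lfloor\log_{3/2}h_i\rfloor$ lies in one residue class modulo 5. The class can be chosen so that $S\ge\sqrt D/5$. Let $i$ and $j$ lie in consecutive kept strata, with $j$ the quieter. Then

$$h_j\ge(3/2)^4h_i\ge2h_i+9\log B,$$

because $h_i\ge10\log(C_*d)\ge5\log B$. This says that $s_j\le B^{-9}\rho s_i^2$. Since $\rho s_i<1$, condition (5.1) holds. Apply Corollary 5.2 with $q=1$.

(b) A single block containing all coordinates gives $cd/N$. For the second bound, we reduce to groups whose dimension is polynomial in $K$.

Let $b=\lceil18\log_2(64C_0K^4)\rceil\le C\log2K$. Merge the dyadic indices into consecutive bands of $b$ indices each, and let $D_j$ be the number of coordinates in band $j$. By Cauchy–Schwarz, $\sum_j\sqrt{D_j}\ge\sqrt{D/b}$. Keep either the odd or the even bands, so that over the kept bands

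$$S':=\sum_j\sqrt{D_j}\ge\tfrac12\sqrt{D/b}.$$

Discard the bands with $\sqrt{D_j}<S'/(2K)$. At most $K$ bands are nonempty, so at least half of $S'$ remains.

Put $q=\max\{1,\lfloor(S'/2K)^2\rfloor\}$. Form $q$ disjoint groups, each taking $p_j=\lfloor D_j/q\rfloor\ge D_j/(2q)$ coordinates from each remaining band $j$. A group has dimension $p\le S'^2/q\le8K^2$. Eigenvalues in different blocks of a group have ratio at least $2^b\ge B^{18}$, so (5.1) holds. Finally,

$$qS^2\ge S'^2/8\ge D/(32b),$$

and Corollary 5.2 applies.

If the strata are already separated by a factor $2^b$, use them as the bands and keep both parities. Then $S'=\sqrt D$, and no logarithm is lost. ∎

### 6.2 The worst noise covariance

**Corollary 6.2.** *Fix $\lambda>0$ and $\chi\ge16$. Let $\overline{\mathcal E}_N(\rho)$ be the supremum of $\mathcal E_N(G,\rho)$ over all $G$ with spectrum in $[\lambda/\chi,\lambda]$. Suppose that Assumption 3.3 holds for all such $G$. Then*

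$$c\,d\min\Big\{d,\frac{\log\chi}{\log\log\chi}\Big\}\le N\,\overline{\mathcal E}_N(\infty)\le C\,d\min\{d,\log\chi\},$$

*and, for $\rho<\infty$,*

$$N\,\overline{\mathcal E}_N(\rho)\asymp d\min\Big\{d,\ 1+\log\Big(1+\frac{\log\chi}{\log(N/(\rho^2\lambda))}\Big)\Big\}.$$

*In particular, if $\rho=\infty$ and $\log\chi\ge d\log2d$, then $\varepsilon$-stationarity costs $\Theta(d^2/\varepsilon^2)$ oracle calls in the worst case, for all sufficiently small $\varepsilon$.*

*Proof.* The upper bounds follow from $D\le dK$ by counting the strata that meet $[\lambda/\chi,\lambda]$. For the lower bound with $\rho<\infty$, spread the eigenvalues evenly over as many of these strata as possible, and apply Theorem 6.1(a).

For $\rho=\infty$, let $K=\max\{1,\min\{d,\lfloor c\log\chi/\log\log\chi\rfloor\}\}$. Use the eigenvalues $\lambda(C_0K^2)^{-18(k-1)}$ for $k=1,\dots,K$, each with multiplicity at least $q=\lfloor d/K\rfloor$. They lie in the allowed interval if $c$ is small. Corollary 5.2 with $p=S=K$ gives the lower bound $c\,dK/N$. ∎

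### 6.3 Plain SGD and common random numbers

The next result shows that the linear dependence on $\kappa_G$ is real for SGD, even on quadratics.

**Proposition 6.3 (Plain SGD).** *Let $d\ge2$ and $N\ge\lambda_1/R^2$. Run SGD from $0$ under $\mathcal N(0,G)$ noise, with deterministic steps $\eta_t\in[0,1/(4\kappa)]$ and batch sizes $b_t$, where $\sum_{t<T}b_t\le N$. For some quadratic satisfying (3.1), the last iterate has $\|\nabla L(\theta_T)\|_{G^{-1}}^2\ge c\kappa_G/N$ with probability at least $1/2$.*

*Proof.* Let $H$ have eigenvalue 2 on $e_1-e_d$ and eigenvalue 1 on its orthogonal complement. Let $\theta^\star=R(e_1+e_d)/\sqrt2$, and put $f_t(h)=\prod_{t\le t'<T}(1-\eta_{t'}h)$. With $\bar\xi_t$ the batch noise,

$$\nabla L(\theta_T)=f_0(H)\nabla L(0)-\sum_{t<T}(f_{t+1}-f_t)(H)\,\bar\xi_t.$$

So $\partial_dL(\theta_T)$ is Gaussian. If $f_0(1)>1/2$, its mean has magnitude at least $R/\sqrt8$, which suffices.

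Otherwise, $f_t(1)\in[7/16,1/2]$ for some $t$. Put $\delta_t=f_t(1)-f_t(2)$. Since $f_t(2)\le f_t(1)^2$, we have $\delta_t\ge1/5$ at that time, while $\delta_T=0$. By Cauchy–Schwarz, the variance of $\partial_dL(\theta_T)$ is at least

$$\frac{\lambda_1}4\sum_t\frac{(\delta_{t+1}-\delta_t)^2}{b_t}\ge\frac{\lambda_1}{100N}.$$

Bounding the Gaussian density and dividing by $\lambda_d$ completes the proof. ∎

The instances of Theorem 5.1 have per-sample gradients $\psi(\theta;Z)=\nabla L(\theta)+Z$. They become easy if a single sample may be reused, by the control variate of Johnson and Zhang (2013).

**Proposition 6.4 (Common random numbers).** *Suppose that $\psi(\theta;Z)=\nabla L(\theta)+Z$, with $\mathbb EZ=0$ and $\operatorname{Cov}Z\preceq G$, and that a sample can be evaluated at several points. Under Assumption 3.3(a), $N$ evaluations suffice for $\mathbb E\|\nabla L(\hat\theta)\|_{G^{-1}}^2\le Cd/N$.*

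*Proof.* Let $n=\lfloor N/2\rfloor$, and let $\bar g=\nabla L(0)+\bar Z$ be the mean of $n$ samples at $0$. One further evaluation gives

$$\psi(\theta;Z_1)-\psi(0;Z_1)+\bar g=\nabla L(\theta)+\bar Z.$$

Take $n$ exact gradient steps of size $1/\kappa$ on $L+\langle\bar Z,\cdot\rangle$. Then $|\nabla L(\hat\theta)+\bar Z|\le e^{-n/\kappa}|\bar g|$. The expected error is at most

$$\frac{2d}n+2e^{-2n/\kappa}\,\frac{\kappa^2R^2+\operatorname{Tr}G}{\lambda_d}\le\frac{Cd}N.\qquad∎$$

## 7 Discussion

### 7.1 Summary of Contributions

The cost of Fisher-dual stationarity depends on how the noise spectrum is spread across scales, as measured by the Neyman dimension. The information bound misses this cost because it counts what the samples reveal and ignores when they reveal it.

For example, take $\rho=\infty$. If $\lambda_i=i^{-\alpha}$ with $\alpha>1$, then $D=O_\alpha(d)$, while SGD pays at least $d^\alpha$. If $\lambda_i=2^{-i}$, then $D=d^2$, while SGD pays at least $2^{d-1}$.

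### 7.2 Operational Implications for Sampling-Budget Design

With fresh samples, one should settle the noisy directions first and then hold them fixed. Each stratum should receive effort roughly in proportion to the square root of its size.

In the additive model, common random numbers remove the competition between strata. They save a factor of order $d$ in the worst case, even against the best algorithm that uses fresh samples.

### 7.3 Estimating $G$ in Practice

A constant-factor spectral estimate of $G$ is enough. Under $\mathcal N(0,G)$ noise, a pilot batch of size $O(d)$ gives $\hat G$ with $G\preceq\hat G\preceq4G$, with high constant probability and whatever the value of $\kappa_G$ (Vershynin, 2018, Section 4.7). Each eigenvalue then moves by a bounded number of strata, so $D$ changes by a bounded factor.

### 7.4 Limitations and Future Work

When $\rho=\infty$ and the strata are closely spaced, our bounds differ by the factor $\log2K\lesssim\min\{\log2d,\log\log16\kappa_G\}$. We have not closed this gap. It comes from the polynomial separation in (5.1).

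The constant $c_0$ is very small, and we have not determined the dependence on $\kappa$. We also assume that one matrix $G$ bounds the noise everywhere. Noise whose eigenspaces rotate with $\theta$ may have a different complexity.

## Appendix A: Technical Lemmas

**Lemma A.1 (SGD on a slice).** *Let $f$ satisfy $I\preceq\nabla^2f\preceq\kappa I$ and have minimizer $\theta^\circ$. Suppose the gradient noise has conditional mean zero and conditional second moment at most $v$. Take $m_0$ steps of size $1/\kappa$, followed by steps of size $1/(t+\kappa)$ for $t=0,\dots,m-1$. Then*

$$\mathbb E|\theta_{\rm out}-\theta^\circ|^2\le e^{-2m_0/\kappa}\,\mathbb E|\theta_{\rm in}-\theta^\circ|^2+v/m.$$

*Proof.* A step of size $\eta\le1/\kappa$ maps the mean squared error $x$ to at most $(1-\eta)^2x+\eta^2v$. So the first phase ends with error

$$x_0\le e^{-2m_0/\kappa}\,\mathbb E|\theta_{\rm in}-\theta^\circ|^2+v/\kappa.$$

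In the second phase, $(t+\kappa)^2x_{t+1}\le(t+\kappa-1)^2x_t+v$. Summing gives $(m+\kappa-1)^2x_m\le(\kappa-1)^2x_0+mv$, and the claim follows. ∎

**Lemma A.2 (Bounds on the random fields).** *If $C_0$ is large enough, the event $\mathcal G$ of Section 5 has probability at least $0.99$.*

*Proof.* Constants in this proof are absolute. Since $K\le p$, there are at most $\exp(Cp^2\log B)$ coefficients $\gamma_{i,c}$. They are all bounded by $B$, except with probability $2\exp(Cp^2\log B-B^2/2)$.

At any point, at most $2^p$ terms of $Y_i$ or of its derivatives are nonzero. So, on the event above, all partial derivatives of order at most 4 are bounded by $C2^pB$.

The fields are supported in $\{\|z\|_\infty\le B^{3K}+1\}$. Cover this cube by a grid of mesh $1/(2Cp2^p)$, which has $\exp(O(p^2\log B))$ points. Each derivative of order at most 3 differs by at most $B/2$ from its value at the nearest grid point. That value is a centered Gaussian with variance bounded by an absolute constant, because at most three factors in the product are differentiated.

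A union bound gives $\Pr(\mathcal G^c)\le\exp(Cp^2\log B-cB^2)$. Since $B=C_0p^2$, this is below $0.01$ for large $C_0$. ∎
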